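# THE EXACT INTEGRABILITY CONDITION FOR STRONG LAWS AND EPI-CONVERGENCE UNDER DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

The expectation of $g(Z)$ is estimated by integrating $g$ against a kernel, recursive kernel or histogram estimator with nonincreasing bandwidths $h_n\to0$. The kernels are bounded and compactly supported. The true density on $\mathbb R^m$ is positive and continuous, and it varies moderately at the scale of the bandwidth. For independent samples we determine the weakest condition on the distribution of $Y=|g(Z)|$ that guarantees strong consistency. It reads $E\,YD(Y)<\infty$, where $D$ is an explicit function, of at most logarithmic growth, that measures how long $nh_n^m$ can fail to double. For nonrecursive estimators and the class of all stationary ergodic samples, the weakest condition is $E\,Y\log^+Y<\infty$, whatever the bandwidths. The results are applied to epi-convergence of expectation functions.

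*Keywords:* epi-convergence, stochastic programming, density estimators, strong law of large numbers, mixing

*AMS Subject Classification:* 90C15, 60F15, 62G07

## 1. INTRODUCTION

Stability statements for stochastic programs usually assume that the approximating objective functions epi-converge, almost surely or in probability. The pointwise approach of Vogel and Lachout [15] reduces this assumption to laws of large numbers for single functions of the data. For the empirical measure, the theorems of Kolmogorov and Birkhoff supply these laws for all integrable functions, cf. [1, 10]. For density estimators, [15] supplies them for bounded functions and mentions that integrability conditions could be obtained from [11]. We ask which integrability is really needed. In particular, does Kolmogorov's strong law survive smoothing?

We answer this under assumptions (C1)–(C3) below. For independent samples, integrability always gives convergence in probability. Almost sure convergence is governed by a function $D$ computed from the numbers $a_n=nh_n^m$. It holds if $Y=|g(Z_1)|$ satisfies $E\,YD(Y)<\infty$. For *every* distribution of $Y$ violating this condition, it fails for some $g$ having that distribution. Some special cases follow.

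| $a_n$ for large $n$ | exact condition |
|---|---|
| $n^\gamma$, $0<\gamma<1$ | $E\,Y<\infty$ |
| $\exp((\log n)^\gamma)$, $0<\gamma<1$ | $E\,Y(\log^+Y)^{1-\gamma}<\infty$ |
| $(\log n)^\beta$, $\beta>0$ | $E\,Y\log^+Y<\infty$ |
| nonincreasing | $E\,Y\log^+Y<\infty$ |

Thus Kolmogorov's law survives for the usual power bandwidths, with no regularity of $g$. It can fail although the density estimator is strongly $L_1$-consistent. It also fails for extremely small bandwidths, although it holds for the empirical measure.

Birkhoff's theorem never survives smoothing by a nonrecursive estimator. For power bandwidths it fails even for $\alpha$-mixing samples with any prescribed polynomial rate.

The function $D$ is introduced in Section 2. Section 3 treats independent samples and includes an extension to normal kernels. Section 4 deals with dependent samples, and Section 5 with epi-convergence.

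We now fix the setting. The random vectors $Z_1,Z_2,\dots$ in $\mathbb R^m$ are defined on a complete probability space. They have a common distribution $P_0$ with density $p_0$, and we write $P_0g=\int g\,dP_0$. Functions of the data are Borel measurable. We use the maximum norm, $U(z,r)$ is the closed ball for this norm, and all cubes are parallel to the axes. The following assumptions are in force.

**(C1)** The bandwidths $h_n>0$ are nonincreasing and tend to zero.

**(C2)** The Borel functions $K_n\ge0$ satisfy, with a constant $B$,
$$\int K_n(y,z)\,dy=1,\qquad K_n(y,z)\le Bh_n^{-m}\,1\{\|y-z\|\le h_n\}.$$

**(C3)** The density $p_0$ is positive and continuous, and there is $\kappa\ge1$ with the following property. Call a cube *flat* if $\sup p_0\le\kappa\inf p_0$ on it, and let $N_n=\{z:U(z,12h_n)\text{ is not flat}\}$. Then $\sum_nP_0(N_n)<\infty$.

The *nonrecursive* and the *recursive* estimator are, respectively,
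$$p_n(y)=\frac1n\sum_{i=1}^nK_n(y,Z_i),\qquad p_n(y)=\frac1n\sum_{i=1}^nK_i(y,Z_i).$$
After rescaling $h_n$, this covers all bounded, compactly supported probability kernels. It also covers cubic histograms. We put
$$S_ng(z)=\int g(y)K_n(y,z)\,dy,\qquad T_ng=\int g(y)p_n(y)\,dy .$$
Both are finite for $g\in L^1(P_0)$, since such a function is locally Lebesgue integrable.

Condition (C3) holds for all bandwidths if $\log p_0$ is Lipschitz, as for Laplace, logistic and Student densities. It holds for normal densities if $\sup_nh_n^2\log n<\infty$. Indeed, for these
$$|\log p_0(y)-\log p_0(z)|\le c(1+\|z\|)\|y-z\|+c\|y-z\|^2,\tag{1.1}$$
and $\sum_nP_0(\|z\|>c'\sqrt{\log n})<\infty$ for large $c'$.

## 2. BANDWIDTHS THAT STALL

By (C1), the numbers $a_n=nh_n^m$ satisfy
$$a_l\le (l/n)\,a_n\qquad(n\le l).\tag{2.1}$$

**Definition 2.1.** A finite set $C\subset\mathbb N$ is *stalling* if $a_l\le2a_n$ for all $n<l$ in $C$. The *weight* of $C$ is $w(C)=\sum_{n\in C}1/n$. For $u\ge0$ let
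$$D(u)=\max\{w(C):\ C\subset[1,\max(1,u)]\text{ is stalling}\}.$$

The function $D$ is nondecreasing and does not change when all bandwidths are multiplied by a constant. Moreover,
$$1\le D(u)\le1+\log^+u,\qquad D(2u)\le D(u)+1.\tag{2.2}$$

The motivation is as follows. A narrow peak of $g$ at $y$ with Lebesgue integral $b$ contributes about $bp_0(y)$ to $P_0g$. If $Z_n$ falls within distance $h_n$ of it, it contributes about $b/a_n$ to $T_ng$. If $a_n$ stays near $b$ on $C$, the expected number of such hits is about $bp_0(y)w(C)$.

**Lemma 2.1.**

(i) Let $j\in\mathbb N$. If $C\subset\mathbb N\cap[1,u]$ and $a_l\le2^ja_n$ for all $n<l$ in $C$, then $w(C)\le jD(u)$.

(ii) If $n_1<\dots<n_L\le u$ form a stalling set and $n_{i+1}\ge2n_i$ for all $i<L$, then $L\le7D(u)$.

*Proof.* (i) Put $b_n=\max\{a_l:l\in C,\ l\ge n\}$. Split $C$ into $j$ classes such that $2^{t-1}\le b_n/a_n\le2^t$ in class $t$. For $n<l$ in class $t$ we have $a_l\le2^{1-t}b_l\le2^{1-t}b_n\le2a_n$. So each class is stalling.

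(ii) For $i<L$ let $v_i$ be the least integer in $[2n_i,n_{i+1}]$ with $a_{v_i}\ge a_{n_{i+1}}$. The sets $C_i=\mathbb N\cap[v_i/2,v_i)\subset[n_i,n_{i+1})$ are disjoint, and $w(C_i)\ge1/2$. For $n\in C_i$,
$$a_{n_{i+1}}/2\le a_n\le2a_{n_i}.$$
The first inequality follows from (2.1). The second follows from (2.1) if $n\le2n_i$, and from the minimality of $v_i$ otherwise.

If $n\in C_i$, $l\in C_j$ and $i<j$, then $a_l\le2a_{n_j}\le4a_{n_{i+1}}\le8a_n$. Within one $C_i$, (2.1) applies. Hence (i) gives $(L-1)/2\le3D(u)$. □

**Example 2.1.** If $a_n$ is nondecreasing, $C$ is stalling exactly when $a_{\max C}\le2a_{\min C}$. Hence $D$ is bounded for $a_n=n^\gamma$. It has order $(\log u)^{1-\gamma}$ for $a_n=\exp((\log n)^\gamma)$, and order $\log u$ for $a_n=(\log n)^\beta$. If $a_n$ is nonincreasing, every finite set is stalling and $D$ has order $\log u$. Changing finitely many bandwidths changes $D$ by a bounded amount.

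## 3. EXPECTATIONS UNDER INDEPENDENT SAMPLING

Proposition 3.4 of [15] derives $T_ng\to P_0g$ for bounded $g$ from the $L_1$-consistency of $p_n$, for which see [5].

For unbounded integrands, the closest result we know is due to Dentcheva and Lin [3]. They prove a uniform strong law for integrands that have an integrable envelope and a common modulus of continuity in the data variable, and that are continuous in a compact decision variable. They need no density, but the modulus restricts the growth of the integrand and excludes discontinuities. Composite problems are treated in [4], and uniform laws for smoothed empirical measures in [7].

The weighted uniform bounds for $p_n$ in [9] use weights dominated by $p_0^{-\beta}$ with $\beta<1/2$, so they do not reach all of $L^1(P_0)$. In the epi-convergence theorems of [6], convergence of scalar expectations, or asymptotic uniform integrability, is a hypothesis.

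The next theorem imposes no regularity on $g$ and is exact for every bandwidth sequence satisfying our assumptions. We have not found such a result in the literature.

**Theorem 3.1.** Let (C1)–(C3) hold and let the $Z_i$ be independent. For both estimators:

(i) If $P_0|g|<\infty$, then $T_ng\to P_0g$ in probability.

(ii) If $\int|g|D(|g|)\,dP_0<\infty$, then $T_ng\to P_0g$ a.s.

(iii) Let $F$ be a distribution on $[0,\infty)$ with finite mean and $\int uD(u)\,dF(u)=\infty$. Then there is $g\ge0$ such that $g(Z_1)$ has distribution $F$ and $\limsup_nT_ng=\infty$ a.s.

Part (iii) has the form of the Blackwell–Dubins converse to dominated convergence [2]. It does not say that the condition in (ii) is necessary for each individual $g$.

Write $I_k=\mathbb N\cap[2^k,2^{k+1})$ for $k\ge0$. The sets $N_n$ decrease, so $\sum_k2^kP_0(N_{2^k})<\infty$. Even without independence, the Borel–Cantelli lemma gives
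$$\text{a.s., for all large }k:\qquad Z_i\notin N_{2^k}\ \text{ for all }i<2^{k+1}.\tag{3.1}$$

**Lemma 3.1.** If the sample is stationary and ergodic and $g$ is bounded, then $T_ng\to P_0g$ a.s.

*Proof.* The functions
$$\eta_j(z)=\sup_{n\ge j}Bh_n^{-m}\int_{U(z,h_n)}|g(y)-g(z)|\,dy$$
are uniformly bounded and decrease to zero at Lebesgue points of $g$. They dominate $|S_ng-g|$ for $n\ge j$. By the ergodic theorem, $\limsup_n|T_ng-P_0g|\le P_0\eta_j$ a.s., and $P_0\eta_j\to0$. □

For $g\ge0$ we have $T_ng=T_n\min(g,b)+T_n(g-b)^+$. To prove convergence it therefore suffices to show that the last term is asymptotically small when $b$ is large. We call this step *truncation*.

Next we pass to martingales by the familiar device of shifted dyadic grids, cf. [13]. Let $s_n=2^{-j}$ be the integer power of two in $(6h_n,12h_n]$. For $t\in\{0,\frac13\}^m$, the *cells of level $n$* are the cubes
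$$2^{-j}\big([0,1)^m+l+(-1)^jt\big),\qquad l\in\mathbb Z^m .$$
For fixed $t$ these partitions become finer as $n$ increases. Let $M_n^tg$ be the conditional expectation of $g$ under $P_0$ given the partition of level $n$.

**Lemma 3.2.** If $z\notin N_n$, all cells of level $n$ containing $z$ are flat, and for $g\ge0$
$$S_ng(z)\le c_0\sum_tM^t_ng(z),\qquad c_0=12^mB\kappa .$$

*Proof.* These cells lie in $U(z,12h_n)$. In each coordinate, the points of the two grids are at least $s_n/3>2h_n$ apart. Hence $U(z,h_n)$ lies in one cell $Q$ for some $t$. So $S_ng(z)$ is at most $12^mB$ times the Lebesgue average of $g$ over $Q$. By flatness this average is at most $\kappa M_n^tg(z)$. □

Fix $t$ and omit it from the notation. Let $\Phi_k$ be the union of the flat cells of level $2^k$, and put
$$G_k=1_{\Phi_k}\max_{n\in I_k}M_ng .$$
The following estimate is the core of the sufficiency proof. It holds for every $\kappa\ge1$ and does not use the summability in (C3).

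**Lemma 3.3.** There is a constant $c_m$, depending only on $m$, such that for $g\geq0$
$$\sum_{k\ge0}2^k\int\min(1,2^{-k}G_k)^2\,dP_0\le c_m\kappa^2\int gD(g)\,dP_0 .$$

*Proof.* Assume that the right side is finite. We first show
$$\sum_{k\ge0}2^kP_0(G_k>2^k)\le168\cdot12^m\kappa^2\int gD(g)\,dP_0.\tag{3.2}$$

Let $d\nu=g\,dP_0$. If $G_k(z)>2^k$, let $n_k(z)$ be the least $n\in I_k$ with $M_ng(z)>2^k$. Let $Q_k(z)$ be the cell of that level containing $z$. These cells are flat and partition $\{G_k>2^k\}$.

Each such cell $Q$ satisfies $\nu(Q)>2^kP_0(Q)$. Therefore $\nu(Q\cap\{g>2^{k-1}\})\ge\nu(Q)/2$. It follows that
$$\sum_k2^kP_0(G_k>2^k)\le2\int\sum_{k\in J(z)}\rho_k(z)\,d\nu(z),\tag{3.3}$$
where
$$J(z)=\{k:G_k(z)>2^k,\ g(z)>2^{k-1}\},\qquad \rho_k(z)=\frac{2^kP_0(Q_k(z))}{\nu(Q_k(z))}<1 .$$

Fix $z$ and put $r_k=a_{n_k}p_0(z)/\nu(Q_k)$ for $k\in J(z)$. Flatness and the inequalities $a_{n_k}\le2^ks_{n_k}^m\le12^ma_{n_k}$ give
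$$r_k/\kappa\le\rho_k\le12^m\kappa\, r_k .$$
In particular $r_k<\kappa$.

For $j\ge0$, consider those $k\in J(z)$ of a given parity for which $\kappa2^{-j-1}\le r_k<\kappa2^{-j}$. If $k<l$ are two of them, then $n_l\ge2n_k$ and $Q_l\subset Q_k$. Hence
$$\frac{a_{n_l}}{a_{n_k}}=\frac{r_l}{r_k}\cdot\frac{\nu(Q_l)}{\nu(Q_k)}\le2 .$$
Also $n_k<4g(z)$. By Lemma 2.1(ii) and (2.2), there are at most $7D(4g(z))\le21D(g(z))$ such $k$. Summing over $j$ and both parities gives $\sum_{k\in J(z)}r_k\le84\kappa D(g(z))$. With (3.3), this proves (3.2).

Now apply (3.2) to $2^jg$, using $D(2^jg)\le(1+j)D(g)$. The lemma follows because
$$\min(1,x)^2\le\sum_{j\ge1}4^{1-j}1\{2^jx>1\}\qquad\text{and}\qquad\sum_{j\ge1}4^{1-j}2^j(1+j)<\infty .\qquad\square$$

The bandwidth may pass through many scales within one block $I_k$. The next lemma handles them simultaneously. Its first step is the classical energy inequality, cf. [8].

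**Lemma 3.4.** Let $(X_n^i)_{n\in I}$ be finitely many independent nonnegative martingales on a finite index set $I$. Put $\mu_i=EX_n^i$. For $\delta>0$,
$$P\Big(\max_n\sum_iX_n^i>\delta+\sum_i\mu_i\Big)\le(1+9\delta^{-2})\sum_iE\min\big(1,\max_nX_n^i\big)^2 .$$

*Proof.* Omit $i$ for the moment. The supermartingale $V_n=\min(1,X_n)$ has a Doob decomposition $V_n=W_n-A_n$, where $A_n$ is predictable, increasing and starts at zero. Let $A$ be its terminal value and $V^*=\max_nV_n$. Since $E(A-A_n\mid\mathcal F_n)\le V_n$,
$$EA^2\le2E\sum_n(A-A_n)(A_{n+1}-A_n)\le2E(V^*A).$$
Hence $\|A\|_2\le2\|V^*\|_2$ and $\|W_n\|_2\le3\|V^*\|_2$. Also $EW_n\le EX_n$.

Outside an event of probability at most $\sum_iE(V^{i*})^2$, no $X^i_n$ exceeds $1$, and then $X_n^i\le W_n^i$ for all $i$ and $n$. Apply the Kolmogorov–Doob inequality to $\sum_i(W^i_n-EW_n^i)$. □

*Proof of Theorem 3.1(i) and (ii).* We may assume $g\ge0$.

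(i) Let $T_n'g$ arise from $T_ng$ by omitting the terms with $Z_i\in N_n$, or with $Z_i\in N_i$ in the recursive case. By (3.1), $T_ng-T_n'g\to0$ a.s. By Lemma 3.2, $ET_n'g\le2^mc_0P_0g$. Apply this to $(g-b)^+$, and use Markov's inequality and truncation.

(ii) For the nonrecursive estimator, apply Lemma 3.4 to
$$X_n^i=2^{-k}1_{\Phi_k}(Z_i)M_ng(Z_i),\qquad n\in I_k,\quad i<2^{k+1}.$$
Here $\sum_i\mu_i\le2P_0g$, and by Lemma 3.3 the exceptional probabilities are summable in $k$. Together with (3.1), this shows that a.s., for all large $n$,
$$\frac1n\sum_{i\le n}M_ng(Z_i)\le2P_0g+\delta.\tag{3.4}$$

For the recursive estimator, use the constant martingales $X^i=2^{-k}1_{\Phi_k}(Z_i)M_ig(Z_i)$, $i\in I_k$. In the same way, a.s. $\sum_{i\in I_k}M_ig(Z_i)\le2^k(P_0g+\delta)$ for all large $k$. We then sum over the blocks.

In both cases, Lemma 3.2 and $\delta\downarrow0$ yield $\limsup_nT_ng\le2^{m+1}c_0P_0g$ a.s. Apply this to $(g-b)^+$ and use truncation. □

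We turn to the converse. A single peak does not suffice when $a_n$ decreases along a stalling set, so we use a Cantor-like family of peaks. Put $c_1=2^{m+2}$.

**Lemma 3.5.** Let $C=\{n_1<\dots<n_L\}$ be stalling. Let $H$ be a finite measure on $[c_1n_L,\infty)$ with $\mu=\int u\,dH\in(0,1]$, and suppose that $P_0(N_{n_1})<\mu/(2\kappa c_1n_1)$. Then there is $g\ge0$ with
$$P_0(g>u)\le H(u,\infty)\quad(u\ge0),\qquad\sum_{n\in C}P_0(S_ng\ge n/2)\ge c_2\,\mu\,w(C),$$
where $c_2>0$ depends only on $m$, $B$ and $\kappa$.

*Proof.* Let $\sigma_i=s_{n_i}$, let $\ell_i$ be the least power of two not below $n_i$, and put
$$\lambda_i=\max_{j\ge i}\ell_j(\sigma_j/\sigma_i)^m .$$
The $\lambda_i$ are powers of two, and $\lambda_i\sigma_i^m$ is nonincreasing. Since $\lambda_i=\max\{\ell_i,\lambda_{i+1}(\sigma_{i+1}/\sigma_i)^m\}$, the $\lambda_i$ are nondecreasing. Since $C$ is stalling and $\sigma_j/\sigma_i\le2h_{n_j}/h_{n_i}$, we have
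$$n_i\le\lambda_i\le c_1n_i .$$

*The first generation.* Put $\theta=\mu/(2\kappa\lambda_1)$, so that $P_0(N_{n_1})<\theta\le1/2$. We claim that there is a finite union $E_1$ of disjoint flat cubes of side $\sigma_1$ with
$$\theta\le P_0(E_1)\le2\theta .$$
The measure of a cube depends continuously on its position and vanishes at infinity. So if some cube of side $\sigma_1$ has measure at least $\theta$, one has measure exactly $\theta$. That cube contains a point outside $N_{n_1}$ and is therefore flat.

Otherwise all such cubes have measure below $\theta$. The cells of one grid that meet the complement of $N_{n_1}$ are flat and have total measure above $1/2$. We add them one at a time until the total reaches $\theta$.

*A random function.* Given $E_i$, divide each of its cubes into cubes of side $\sigma_{i+1}$, and keep a uniformly chosen proportion $\lambda_i/\lambda_{i+1}$ of them. The number kept, $\lambda_i\sigma_i^m/(\lambda_{i+1}\sigma_{i+1}^m)$, is a positive integer. This defines $E_{i+1}$.

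As $\lambda_LH(\mathbb R)\le\mu$, there is a $\mathbb Z^m$-periodic function $\psi\ge0$ such that, for all $u\ge0$, the set $\{\psi>u\}$ occupies the proportion $\lambda_LH(u,\infty)/\mu$ of the unit cube. Its mean is $\lambda_L$. With an independent uniform vector $\xi\in[0,1)^m$, put
$$g(y)=1_{E_L}(y)\,\psi(y/\sigma_L+\xi).$$

For every realization, $g$ has integral $\lambda_i\sigma_i^m$ over each cube of $E_i$. Also, $\{g>u\}$ occupies the proportion $\lambda_1H(u,\infty)/\mu$ of each cube of $E_1$. By flatness,
$$P_0(g>u)\le2\theta\kappa\lambda_1H(u,\infty)/\mu=H(u,\infty).$$

*The lower bound.* Let $E_i^\circ$ consist of the cubes concentric with those of $E_i$ and of half their side. Flatness gives
$$P_0(E_i^\circ)\ge\frac{\theta\lambda_1}{2^m\kappa\lambda_i}\ge\frac{\mu}{2^{m+1}\kappa^2c_1n_i}.$$

Condition on $E_1,\dots,E_i$. Then $g(y)$ has mean $\lambda_i$ for each $y\in E_i$. If $z\in E_i^\circ$, then $U(z,h_{n_i})$ lies in one cube of $E_i$. So $S_{n_i}g(z)$ has conditional mean $\lambda_i$ and, by (C2), is at most $12^mB\lambda_i$. It is therefore at least $\lambda_i/2\ge n_i/2$ with conditional probability at least $1/(2\cdot12^mB)$.

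By Fubini's theorem, the asserted lower bound holds in expectation. Hence it holds for some realization. □

**Proposition 3.1.** Let $F$ be as in Theorem 3.1(iii). There is $g\ge0$ with distribution $F$ under $P_0$ such that
$$\sum_nP_0(S_ng\ge\Lambda n)=\infty\qquad\text{for all }\Lambda>0 .$$

*Proof.* First let $H$ be a finite measure on $[0,\infty)$ with $\int u\,dH\le1$ and $\int uD(u)\,dH=\infty$. Then $D$ is unbounded.

Let $u_r$ be the least positive integer with $D(u_r)\ge4^r$. We have $D(u_r)\le4^r+1$. For $r\ge1$, take an optimal set for $D(u_r)$ and remove its elements up to $u_{r-1}$. This leaves a stalling set $C_r\subset(u_{r-1},u_r]$ with $w(C_r)\ge4^r/2$.

Let $H_r$ be the restriction of $H$ to $[c_1u_r,c_1u_{r+1})$, and put $\mu_r=\int u\,dH_r$. On this interval $D\le4^{r+1}+m+3$ by (2.2). Consequently
$$\sum_r\mu_rw(C_r)=\infty .$$
Delete from $C_r$ all $n$ with $P_0(N_n)\ge\mu_r/(2\kappa c_1n)$. This removes at most $2\kappa c_1\sum_nP_0(N_n)<\infty$ from the series.

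Apply Lemma 3.5 to each remaining nonempty set $C_r$ with the measure $H_r$, and let $g_H$ be the supremum of the resulting functions. Then
$$P_0(g_H>u)\le H(u,\infty),\qquad\sum_nP_0(S_ng_H\ge n/2)=\infty .$$

Now choose $\varepsilon\in(0,1]$ with $\varepsilon\int u\,dF\le1$. For $j\in\mathbb N$ let $H^j$ be the image of $\varepsilon2^{-j}F$ under $u\mapsto u/j$. By (2.2), the preceding construction applies to $H^j$. The function $g_0=\sup_j\,j\,g_{H^j}$ makes all the required series diverge, and $P_0(g_0>u)\le F(u,\infty)$.

Since $P_0$ has no atoms, $g_0=F_0^{-1}(V)$ a.e., where $F_0^{-1}$ is the quantile function of $g_0$ and $V$ is uniformly distributed under $P_0$, see [14]. Take $g=F^{-1}(V)$. Then $g\ge g_0$ $P_0$-a.e., hence also Lebesgue-a.e. □

*Proof of Theorem 3.1(iii).* Take $g$ from Proposition 3.1. For each $\Lambda\in\mathbb N$, infinitely many of the independent events $\{S_ng(Z_n)\ge\Lambda n\}$ occur a.s. On each of them $T_ng\ge\Lambda$, for either estimator. □

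The failure also occurs for smooth functions.

**Example 3.1.** Let $m=1$ and $p_0(z)=e^{-|z|}/2$. Use the uniform kernel on $[-1,1]$ with $h_n=(\log n)^\beta/n$ for large $n$, where $\beta>0$. Since $nh_n\to\infty$, the estimator is strongly $L_1$-consistent [5].

For large $r$ put $C_r=\{n:2^r\le\log n<2^{r+1}\}$ and $y_r=(\beta+1)r\log2$. Let $g$ be a sum of nonnegative $C^\infty$ bumps. The $r$-th bump has integral $r2^{\beta r}$ and is supported within distance $\frac12\min_{n\in C_r}h_n$ of $y_r$. Then $P_0g\le c\sum_r r2^{-r}<\infty$.

If $n\in C_r$ and $|Z_n-y_r|\le h_n/2$, then $T_ng\ge r2^{-\beta-1}$. The sum of the probabilities of these independent events over $n\in C_r$ is bounded away from zero. Hence $\limsup_nT_ng=\infty$ a.s.

Finally, we admit normal kernels. Consider the following assumptions.

**(C2′)** As (C2), with the bound $K_n(y,z)\le Bh_n^{-m}\exp(-\|y-z\|^2/h_n^2)$.

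**(C3′)** The density $p_0$ is positive and continuous. For every $\varepsilon>0$ there is $b\ge0$ such that $\sum_nP_0(N_n')<\infty$, where
$$N_n'=\{z:\ |\log p_0(y)-\log p_0(z)|>b+\varepsilon\|y-z\|^2/h_n^2\ \text{ for some }y\}.$$

Condition (C3′) holds if $\log p_0$ is Lipschitz. By (1.1), it also holds for normal densities if $\sup_nh_n^2\log n<\infty$.

**Proposition 3.2.** For the nonrecursive estimator, Theorem 3.1 remains true under (C1), (C2′) and (C3′).

*Proof.* Take $\varepsilon=10^{-3}$. For $R\in\mathbb N$, the bandwidths $Rh_n$ have the same function $D$. If $z\notin N'_n$, the cube $U(z,12Rh_n)$ is flat with constant $\kappa_R=\exp(2b+288\varepsilon R^2)$. So (C3) holds for these bandwidths, and (3.1) holds for the sets $N_n'$.

For large $R$, at least half the mass of each $K_n(\cdot,z)$ lies in $U(z,Rh_n)$. Restrict the kernels to these cubes and renormalize. The new kernels satisfy (C2) with bandwidths $Rh_n$, and for $g\ge0$ they give at most twice the value of $T_ng$. This proves (iii).

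Next,
$$K_n(y,z)\le Bh_n^{-m}\sum_{R\ge1}e^{-(R-1)^2}1\{\|y-z\|\le Rh_n\}.$$
Hence $S_ng\to g$ boundedly a.e. for bounded $g$, and Lemma 3.1 persists with $\eta_j=\sup_{n\ge j}|S_ng-g|$. For $g\ge0$ and $z\notin N_n'$, the proof of Lemma 3.2 gives
$$S_ng(z)\le\sum_R\beta_R\sum_tM_n^{t,R}g(z),\qquad\beta_R=B(12R)^m\kappa_Re^{-(R-1)^2},$$
where $M_n^{t,R}$ belongs to the bandwidths $Rh_n$. Put $L_R=R^2\kappa_R^2$. Since $3\cdot288\varepsilon<1$, we have $\sum_R\beta_RL_R<\infty$. Part (i) now follows as before.

For (ii), repeat the proof of (3.4) for $g/L_R$. By Lemmas 3.3 and 3.4, the exceptional probabilities, summed over $k$, are $O(R^{-2})$. So they are summable over $(k,R,t)$. Thus a.s., for all large $n$ and simultaneously for all $R$ and $t$,
$$\frac1n\sum_{i\le n}M_n^{t,R}g(Z_i)\le2P_0g+\delta L_R .$$
Multiply by $\beta_R$, sum, and let $\delta\downarrow0$. This gives $\limsup_nT_ng\le2^{m+1}\big(\sum_R\beta_R\big)P_0g$. Truncation completes the proof. □

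## 4. EXPECTATIONS UNDER DEPENDENT SAMPLING

A dependent sample can stay near the peaks of $g$ for a long time, which reduces the effective sample size. We use this to make any bandwidth sequence behave like a stalling one. Part (i) below is Maker's argument [12] combined with Doob's inequality. The new statement is part (ii).

**Theorem 4.1.** Let (C1)–(C3) hold.

(i) If the sample is stationary and ergodic and $\int|g|\log^+|g|\,dP_0<\infty$, then $T_ng\to P_0g$ a.s. for both estimators.

(ii) Let $F$ be a distribution on $[0,\infty)$ with finite mean and $\int u\log^+u\,dF=\infty$. Then there are $g\ge0$ with distribution $F$ under $P_0$, and a stationary $\alpha$-mixing sample with marginal $P_0$, such that $\limsup_nT_ng=\infty$ a.s. for the nonrecursive estimator. If $h_n=cn^{-\gamma}$ with $\gamma>0$, and $q\ge1$ is given, the mixing coefficients can be chosen to satisfy $\alpha(n)\le2n^{-q}$.

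*Proof.* (i) Let $g\ge0$ and $G^b=\sum_t\sup_nM_n^t(g-b)^+$. By Doob's inequalities, $G^0$ is integrable and $G^b$ decreases to zero a.e. as $b\to\infty$. By (3.1), Lemma 3.2 and the ergodic theorem, $\limsup_nT_n(g-b)^+\le c_0P_0G^b$ a.s. Now use truncation.

(ii) *Step 1: a change of time.* Let $\tau_0\le\tau_1\le\dots$ be positive integers and $n_i=2^i\tau_i$. For $j\in I_i$ put $\tilde K_j=K_{n_i}$ and $\tilde h_j=h_{n_i}$. These satisfy (C1)–(C3). Let $\tilde D$ be the associated function.

If $2^ih_{n_i}^m$ is nonincreasing on a finite interval of indices $i$, the union of the corresponding blocks $I_i$ is stalling for $(\tilde h_j)$. Letting $\tau_i$ grow fast enough, we can make this sequence nonincreasing throughout. Then $\tilde D(u)\ge\log u$.

For $h_n=cn^{-\gamma}$ we choose differently. Take an integer $b\ge1/(\gamma m)$, and put $\varepsilon=1/(2bq)$ and $\tau_0=1$. Let $\tau_{i+1}=2^b\tau_i$ if $2^r\le i<2^r+\lfloor\varepsilon2^r\rfloor$ for some $r\ge0$, and let $\tau_{i+1}=\tau_i$ otherwise. Then
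$$\tau_i\le2^{2b\varepsilon i}=2^{i/q}.$$
The blocks $I_i$ with $2^r\le i\le2^r+\lfloor\varepsilon2^r\rfloor$ form a stalling set. It has weight at least $\varepsilon2^{r-1}$ and lies below $2^{2^{r+1}}$. So again $\tilde D(u)\ge c'\log u$ for some $c'>0$.

*Step 2: the function.* Apply Proposition 3.1 to $(\tilde K_j)$. It gives $g$ with distribution $F$ such that $\sum_i2^iP_0(S_{n_i}g\ge\Lambda2^i)=\infty$ for all $\Lambda$. Choose $\Lambda_i\to\infty$ so slowly that the series still diverges with $\Lambda_i$ in place of $\Lambda$.

Since $P_0$ has no atoms, there are sets $A_i\subset\{S_{n_i}g\ge\Lambda_i2^i\}$, $i\ge1$, whose measures $\pi_i=P_0(A_i)$ satisfy
$$\pi_i\le2^{-i},\qquad\sum_i2^i\pi_i=\infty .$$
We may take them disjoint. Indeed, almost every point lies in only finitely many $A_i$. So replacing $A_i$ by $A_i\setminus\bigcup_{l>i}A_l$ reduces $\sum_i2^i1_{A_i}$ at most by the factor two, a.e.

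*Step 3: the sample.* Independently for all $t\in\mathbb Z$ and $i\ge1$, start a *run of type $i$* at time $t$ with probability $\pi_i/(2\tau_i)$. It occupies the times $t,\dots,t+\tau_i-1$. Let $J_t$ be the largest type of a run occupying $t$, and let $J_t=0$ if there is none. Then $J_t$ is a.s. finite, and $q_i=P(J_t=i)\le\pi_i/2$ for $i\ge1$.

Generate $Z_t$ from $J_t$ and an independent uniform variable, as follows. If $J_t=i\ge1$, use the distribution $P_0(\cdot\mid A_i)$. If $J_t=0$, use
$$q_0^{-1}\Big(P_0-\sum_{i\ge1}q_iP_0(\cdot\mid A_i)\Big).$$
The resulting sequence is stationary and has marginal $P_0$.

Deleting the runs started at times $t\le0$ produces a sequence $(Z'_t)_{t\ge n}$ that is independent of $(Z_t)_{t\le0}$. It equals $(Z_t)_{t\ge n}$ unless a deleted run occupies the time $n$. Hence
$$\alpha(n)\le\sum_{i:\,\tau_i>n}\pi_i\longrightarrow0 .$$
If $\tau_i\le2^{i/q}$, this sum is at most $2n^{-q}$.

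*Step 4: divergence.* Consider the event that a run of type $i$ starts in $\{1,\dots,n_i/2\}$. These events are independent and have probabilities at least $1-\exp(-2^i\pi_i/4)$. So infinitely many of them occur a.s.

The first such run of type $i$ ends before time $n_i$. It meets a run of higher type with conditional probability at most
$$\sum_{l>i}(\tau_i+\tau_l)\frac{\pi_l}{2\tau_l}\le2^{-i},$$
so this happens only finitely often. Therefore, a.s. for infinitely many $i$, at least $\tau_i$ of the points $Z_1,\dots,Z_{n_i}$ lie in $A_i$. For these $i$,
$$T_{n_i}g\ge\tau_i\Lambda_i2^i/n_i=\Lambda_i .\qquad\square$$

## 5. EPI-CONVERGENCE OF THE OBJECTIVE FUNCTIONS

We now combine the scalar laws with the pointwise approach of [15]. Let $\varphi:\mathbb R^d\times\mathbb R^m\to\mathbb R$ be Borel measurable, and put
$$f_n(x)=\int\varphi(x,z)p_n(z)\,dz,\qquad n\ge0 .$$
We understand epi-convergence in probability through the subsequence criterion: every subsequence has a further subsequence that epi-converges a.s.

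Let $\mathcal L$ be one of the spaces
$$L^1(P_0),\qquad L_D=\Big\{g:\int|g|D(|g|)\,dP_0<\infty\Big\},\qquad L\log L(P_0).$$
Each is a vector lattice; for $L_D$ this follows from (2.2). We use two assumptions.

**(C4)** For each $x_0$, the function $\varphi(\cdot,z)$ is lower semicontinuous at $x_0$ for $P_0$-almost all $z$.

**(C5)** Each $\varphi(x,\cdot)$ belongs to $\mathcal L$. Each $x_0$ has a neighborhood on which $\varphi(x,\cdot)\ge-G$ for some $G\in\mathcal L$.

**Theorem 5.1.** Let (C1)–(C5) hold. For both estimators, $f_n$ epi-converges to $f_0$

(i) in probability, if the sample is independent and $\mathcal L=L^1(P_0)$;

(ii) a.s., if the sample is independent and $\mathcal L=L_D$;

(iii) a.s., if the sample is stationary and ergodic and $\mathcal L=L\log L(P_0)$.

*Proof.* Consider the countably many rational open balls $U$ on which a minorant as in (C5) exists. The functions $g_U=\inf_{x\in U}\varphi(x,\cdot)$ are Lebesgue measurable, and their Borel versions belong to $\mathcal L$. Choose also a countable set $X_0$ such that the graph of $f_0|_{X_0}$ is dense in the graph of $f_0$.

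By Theorems 3.1 and 4.1, a.s. $T_ng_U\to P_0g_U$ for all these $U$, and $f_n(x)\to f_0(x)$ for all $x\in X_0$. In case (i), this holds along a diagonal subsequence of any given subsequence. Fix such a realization.

If $x_n\to x_0$, then
$$\liminf_nf_n(x_n)\ge\sup_{U\ni x_0}P_0g_U=f_0(x_0)$$
by (C4) and monotone convergence. The upper epi-limit is lower semicontinuous and does not exceed $f_0$ on $X_0$. By the choice of $X_0$, it does not exceed $f_0$ anywhere. □

**Example 5.1.** Let $d=1$ and $\varphi(x,z)=x^2-2xg(z)$, with $g$ from Theorem 3.1(iii) or Theorem 4.1(ii), and use the corresponding sample and estimator. Conditions (C4) and (C5) hold with $\mathcal L=L^1(P_0)$.

The approximating problem has the solution $T_ng$ and the optimal value $-(T_ng)^2$. Both are a.s. unbounded, and $\liminf_nf_n(x)=-\infty$ a.s. for every $x>0$. With the empirical measure of the same sample, the solution and the optimal value converge a.s.

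So the conditions on the distributions of $\varphi(x,\cdot)$ and $G$ cannot be weakened in Theorem 5.1(ii). For nonrecursive estimators, they cannot be weakened in Theorem 5.1(iii) either.

**Corollary 5.1.** Let (C1)–(C3) hold and let the sample be independent. For either estimator, the following are equivalent:

(a) $T_ng\to P_0g$ a.s. for every $g\in L^1(P_0)$.

(b) $f_n$ epi-converges a.s. to $f_0$ for every $\varphi$ satisfying (C4) and (C5) with $\mathcal L=L^1(P_0)$.

(c) The weights of the stalling sets are bounded.

*Proof.* Under (c) we have $L_D=L^1(P_0)$, so Theorems 3.1 and 5.1 give (a) and (b).

If (c) fails, choose $u_r\ge1$ with $D(u_r)\ge4^r$ for $r\ge1$. Let $F$ put mass $2^{-r}/u_r$ at $u_r$ and the remaining mass at zero. Then $F$ has finite mean and $\int uD(u)\,dF=\infty$. Theorem 3.1(iii) and Example 5.1 show that (a) and (b) fail. □

## REFERENCES

[1] Z. Artstein and R. J.-B. Wets: Consistency of minimizers and the SLLN for stochastic programs. J. Convex Anal. *2* (1995), 1–17.

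[2] D. Blackwell and L. E. Dubins: A converse to the dominated convergence theorem. Illinois J. Math. *7* (1963), 508–514.

[3] D. Dentcheva and Y. Lin: Bias reduction in sample-based optimization. SIAM J. Optim. *32* (2022), 130–151; arXiv:2103.07553.

[4] D. Dentcheva, Y. Lin, and S. Penev: Stability and sample-based approximations of composite stochastic optimization problems. arXiv:2201.01338.

[5] L. Devroye and L. Györfi: Nonparametric Density Estimation. The $L_1$ View. Wiley, New York 1985.

[6] E. A. Feinberg, P. O. Kasyanov, and J. O. Royset: Epi-convergence of expectation functions under varying measures and integrands. arXiv:2208.03805.

[7] P. Gaenssler and D. Rost: On uniform laws of large numbers for smoothed empirical measures. In: High Dimensional Probability II, Birkhäuser, Boston 2000.

[8] A. M. Garsia: Martingale Inequalities. Benjamin, Reading 1973.

[9] E. Giné, V. Koltchinskii, and J. Zinn: Weighted uniform consistency of kernel density estimators. Ann. Probab. *32* (2004), 2570–2605.

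[10] L. A. Korf and R. J.-B. Wets: Random lsc functions: an ergodic theorem. Math. Oper. Res. *26* (2001), 421–445.

[11] E. Liebscher: Strong convergence of sums of α-mixing random variables with applications to density estimation. Stoch. Process. Appl. *65* (1996), 69–80.

[12] P. T. Maker: The ergodic theorem for a sequence of functions. Duke Math. J. *6* (1940), 27–30.

[13] T. Mei: BMO is the intersection of two translates of dyadic BMO. C. R. Math. Acad. Sci. Paris *336* (2003), 1003–1006.

[14] J. V. Ryff: Measure preserving transformations and rearrangements. J. Math. Anal. Appl. *31* (1970), 449–458.

[15] S. Vogel and P. Lachout: On continuous convergence and epi-convergence of random functions. Part II: Sufficient conditions and applications. Kybernetika *39* (2003), 99–118.
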